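# The Worst Case of Fair Principal Component Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how small the optimum of Fair Principal Component Analysis (FPCA) can be. Zalcberg and Wiesel showed that $n$ orthogonal targets give the value $rH/n$ at rank $r$, where $H$ is the harmonic mean of their squared norms, and described this as the most lossy configuration. We show that it is not, and determine the order of the largest possible deficit. At rank two we prove a sharp plank theorem whose near-extremal configurations are three dimensional. They fall below the orthogonal value by a relative amount proportional to the weight $w$ of the weakest target, however small $w$ is. Conversely, the relative deficit is $O(w)$ for all targets, uniformly over all ranks $r\ge2$. In particular, $n$ arbitrary unit targets are never worse than $n+O(1)$ orthonormal ones.

**Index Terms:** Fairness, PCA, Filter Design, Plank Theorems, Maximum Principle.

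## I. Introduction

Linear dimensionality reduction discards part of the energy of a signal. Fair PCA (FPCA) chooses the subspace so that the worst served of $n$ targets keeps as much energy as possible. It appears in fair machine learning [2], [3], multicast beamforming [4] and the design of detection filters [1]. Zalcberg and Wiesel [1] solved the problem for orthogonal targets, obtained the value $rH/n$, and remarked that these are the targets for which the reduction loses most. If so, their formula would guarantee the performance of an optimal bank of $r$ filters from the target energies alone. The goal of this paper is to find out how far such a guarantee holds.

The orthogonal case is related to classical work on widths of octahedra [5], and the general question is a plank problem. Rank one is settled by the zone theorem of Jiang and Polyanskii [6]. The worst unit targets are equally spaced in a plane and give $\sin^2(\pi/2n)$, far below $1/n$ for large $n$. Over the complex numbers, Ball [7] proved that orthogonal targets are the worst at rank one. The real and imaginary parts of his filter give the guarantee $H/n$ at real rank two, which is half of the orthogonal value. Projections onto hyperplanes are treated in [8], [11]. For large ranks, the rounding of the semidefinite relaxation in [3] has relative loss $O(\sqrt n/r)$. This says nothing when $r\ll\sqrt n$, the usual regime in filter design.

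The main contribution of this paper is a family of examples together with matching guarantees. At rank two, retaining a fraction $t$ of a target costs $2(1-\sqrt{1-t})$ dimensions in the worst case, whereas the orthogonal formula charges $t$. This price is sufficient in every ambient dimension, and coverings of the projective plane by caps of many sizes show that it cannot be lowered. For every $r\ge2$, we prove that dropping orthogonality costs no more than adding a bounded number of orthogonal copies of the weakest target. For unit targets this reduces the relative loss from $O(\sqrt n/r)$ to $O(1/n)$.

Two ideas are borrowed. Applying the maximum principle at the maximizer of a product comes from Ball [7], in the form given by Ortega-Moreno [9] and by Glazyrin, Karasev and Polyanskii [10]. Averaging second order conditions over many test directions comes from the analysis of low rank semidefinite programs, for example [12].

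### Notations

All spaces are real and all projections are orthogonal. The set of projections of rank at most $r$ is $\mathcal P_r$. For a symmetric matrix $D$, we write $D=D_+-D_-$ for its positive and negative parts and put $|D|=D_++D_-$. The entrywise product is $\circ$. Matrices carry the Frobenius inner product.

## II. Problem formulation

For nonzero targets $x_1,\dots,x_n\in\mathbb R^d$, let
$$\mathrm{FPCA}=\max_{P\in\mathcal P_r}\ \min_i\ x_i^TPx_i .$$
Define
$$H=\frac{n}{\sum_i\|x_i\|^{-2}},\qquad w_i=\frac{H}{n\|x_i\|^2},\qquad w=\max_i w_i .$$
The weights $w_i$ sum to one, and $w=1/n$ when the norms are equal. In [1] it is shown that $\mathrm{FPCA}=rH/n$ under two assumptions.

- **A1:** The targets are pairwise orthogonal.
- **A2:** $rH/n<\min_i\|x_i\|^2$, or equivalently $rw<1$.

We never assume A1.

It is convenient to separate directions from norms. Put $u_i=x_i/\|x_i\|$ and $p_i=u_i^TPu_i$. We say that *demands* $t_i\in(0,1]$ are *met at rank $r$* if some $P\in\mathcal P_r$ has $p_i\ge t_i$ for all $i$. Meeting the demands $t_i=z/\|x_i\|^2$ is equivalent to $\mathrm{FPCA}\ge z$.

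We use two observations throughout.

- If groups of demands are met at ranks $r_1,r_2,\dots$, their union is met at rank $\sum_jr_j$, by taking the sum of the subspaces.
- The ambient space can be any space containing the span $E$ of the targets. Replacing a subspace by its projection onto $E$ does not raise its dimension or lower any $p_i$, since projecting a vector onto $E$ preserves its inner products with the targets and does not increase its norm.

## III. Surrogate objectives

Our projections are global optimizers of two smooth objectives over the projections of rank exactly $r$:
$$\Phi(P)=\sum_i\omega_i\log p_i,\qquad \Psi(P)=\sum_i t_i^{\alpha}p_i^{1-\alpha}.$$
Here $\omega_i>0$, $\sum_i\omega_i=1$ and $\alpha>1$. We maximize $\Phi$ and minimize $\Psi$. By compactness the optima are attained, with every $p_i>0$. Both objectives are sums over the targets, yet they protect each target separately.

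**Lemma 1.** *Let $r\ge2$ and let $P$ maximize $\Phi$. Then for every $i$,*
$$p_i\ge\frac{r\omega_i}{1+(r-1)\omega_i}.$$
*If $r=2$, then $p_i\ge 2\omega_i-\omega_i^2$.*

**Lemma 2.** *Let $1<\alpha\le r/2$ and let $P$ minimize $\Psi$. Then for every $i$,*
$$(t_i/p_i)^\alpha(1-p_i)\le\Psi(P)/r .$$

The proofs are in Appendices A and B. They use global optimality, and we make no claim about running time.

## IV. Analysis – the non-orthogonal case

We begin with rank two. Define
$$c(t)=2\bigl(1-\sqrt{1-t}\bigr)=t+\frac{t^2}{4}+\cdots$$

**Proposition 1.** *For arbitrary directions in any dimension, demands with $\sum_ic(t_i)\le2$ are met at rank two. Moreover, for $r=2$,*
$$\mathrm{FPCA}\ge\Bigl(1-\frac w2\Bigr)\frac{2H}{n}.$$

*Proof.* Choose $\omega_i\ge c(t_i)/2$ with sum one. Lemma 1 gives $p_i\ge1-(1-\omega_i)^2\ge t_i$. The choice $\omega_i=w_i$ gives $x_i^TPx_i\ge(2-w_i)H/n$. ∎

In $\mathbb R^3$, the first statement says that open caps of total area at most one cannot cover the projective plane (see Section V). Proposition 1 shows that this area condition remains valid in every dimension. It is thus a rank two counterpart of the zone theorem [6], where a length condition on the circle remains valid in every dimension.

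The loss in Lemma 1 grows with the rank. The next result removes this dependence.

**Proposition 2.** *There is an absolute constant $C$ such that, for every $r\ge2$ and arbitrary directions, demands with*
$$\sum_it_i+C\max_it_i\le r$$
*are met at rank $r$. Under A2,*
$$\mathrm{FPCA}\ \ge\ \frac{1}{1+\min\{r-1,C\}\,w}\cdot\frac{rH}{n}. \tag{1}$$

*Proof.* We rely on two more lemmas, proved in Appendices C and D. The first treats demands of a single scale. The second removes large demands by a planar rotation, as in the usual proofs of Horn's theorem [13]. Set $K=15000$ and $r_0=3\cdot10^6$.

**Lemma 3.** *Let $r\ge r_0$ and $\tau\le3/4$. Suppose that $t_i\in[\tau/2,\tau]$ and $\sum_it_i=r$. Then some $P\in\mathcal P_r$ has $p_i\ge(1-K\tau/r)t_i$ for all $i$.*

**Lemma 4.** *Let $t_1+t_2>1$. If $(t_1+t_2-1,t_3,\dots,t_n)$ is met at rank $r-1$ for all directions, then $(t_1,\dots,t_n)$ is met at rank $r$ for all directions.*

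Write $T=\sum_it_i$, $\tau=\max_it_i$ and $C_0=2(2K+2r_0+5)$. Suppose first that $\tau\le1/2$. We show that any $r\ge\max\{2,T+C_0\tau\}$ suffices.

For $j\ge0$, let $\sigma_j=2^{-j}\tau$. Class $j$ consists of the demands in $(\sigma_j/2,\sigma_j]$, and its total is $T_j$.

If $T_j<r_0+2$, put $r_j=0$ and set the whole class aside. Otherwise put $r_j=\lfloor T_j\rfloor-2$, and set targets aside one at a time until the remaining total $T_j'$ is at most $r_j-2K\sigma_j$. Then
$$T_j'>r_j-(2K+1)\sigma_j\ge\tfrac23r_j .$$
Multiply the remaining demands by $r_j/T_j'\le3/2$ and apply Lemma 3 at rank $r_j$. It gives
$$p_i\ge t_i\,\frac{r_j-\frac32K\sigma_j}{T_j'}\ge t_i .$$

In both cases, the total $\ell_j$ set aside from class $j$ satisfies
$$\ell_j\le r_0+2,\qquad \ell_j\le T_j-r_j+(2K+1)\sigma_j .$$
The unused rank $r'=r-\sum_jr_j$ is at least two, since either all $r_j$ vanish or $\sum_jr_j\le T-2$. Summing over the targets set aside,
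$$\sum\frac{t_i}{1-t_i}\le\sum_j\ell_j(1+2\sigma_j)\le T-\sum_jr_j+C_0\tau\le r' .$$
Apply Lemma 1 to these targets at rank $r'$, with $\omega_i$ proportional to $t_i/(1-t_i)$. It gives $p_i\ge r'\omega_i/(1+r'\omega_i)\ge t_i$. Hence all demands are met at rank $r$.

Now let $\tau>1/2$. Apply Lemma 4 as long as two demands exceed $1/2$. Each application uses one dimension and lowers the total by one. If a demand above $1/2$ remains, give it a dimension of its own. The previous case handles the rest, so the rank used is at most
$$T+C_0/2+2\le T+(C_0+4)\tau .$$
This proves the first claim with $C=C_0+4$.

For (1), the demands $t_i=rw_i/(1+Cw)$ are admissible by A2 and give the bound with $C$. Lemma 1 with $\omega_i=w_i$ gives the bound with $r-1$. ∎

**Corollary 1.** *For all $2\le r<n$, the minimum of FPCA over $n$ unit targets lies between $r/(n+C)$ and $r/n$. For $r=2$ it is at least $(2n-1)/n^2$.*

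## V. Examples

In this section we show that the corrections in Propositions 1 and 2 are necessary.

**Proposition 3.**

*(a) Let $\tilde c:(0,1]\to[0,\infty)$ satisfy $\tilde c(t)/t\to1$ as $t\to0$. Suppose that demands with $\sum_i\tilde c(t_i)\le2$ are always met at rank two. Then $\tilde c(t)\ge c(t)$ for every $t$.*

*(b) For $r=2$, there are targets satisfying A2, with $w$ arbitrarily small, such that*
$$\mathrm{FPCA}<(1-0.45\,w)\,\frac{2H}{n}.$$

*(c) For every $r\ge2$, there are targets satisfying A2 such that*
$$\mathrm{FPCA}<\Bigl(1-\frac w9\Bigr)\frac{rH}{n}.$$

*Proof.* For (a) and (b) we work in $\mathbb R^3$, where a rank two projection is $I-\nu\nu^T$ for a point $\pm\nu$ of the projective plane. It violates the demand $t=\sin^2\theta$ of a direction $u$ exactly when $\nu$ lies in the open cap of angular radius $\theta$ around $u$. Normalize the total area to one. This cap has area $A=1-\cos\theta$, so
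$$t=2A-A^2,\qquad c(t)=2A. \tag{2}$$
The demands cannot be met if their caps cover the projective plane.

Take pairwise disjoint open caps of total area $a$, and let $\epsilon>0$. We claim that finitely many arbitrarily small demands, with total at most $2(1-a)+\epsilon$, complete them to a covering. A planar version of this step appears in [11].

The uncovered set is compact and has area $1-a$. Enclose it in an open set of area at most $1-a+\epsilon/4$. By Vitali's covering theorem, countably many disjoint small open caps inside this open set cover it up to a null set. Cover the null set by small open caps of total area at most $\epsilon/4$, and extract a finite subcover of the compact set. The claim follows from $t\le2A$.

(a) Suppose that $\tilde c(t)<c(t)$. Start with a single cap of demand $t$, and complete it using demands $s$ so small that $\tilde c(s)\le(1+\epsilon)s$. The demands are not met, although
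$$\sum_i\tilde c(t_i)\le\tilde c(t)+(1+\epsilon)\bigl(2-c(t)+\epsilon\bigr)<2$$
for small $\epsilon$. This is a contradiction.

(b) The hexagonal packing of the plane has density $\pi/\sqrt{12}>0.906$. Transplanting it to small, nearly flat patches shows that, for every sufficiently small $A$, there are $N$ disjoint caps of area $A$ with $NA\ge0.905$. Complete them by smaller caps with $\epsilon=A/1000$. By (2), the total demand satisfies
$$T\le N(2A-A^2)+2(1-NA)+\epsilon\le2-0.904A .$$
The caps cover and each has area at most $A$, so (2) also gives $T\ge2-A$.

Set $x_i=u_i/\sqrt{t_i}$. Then
$$\mathrm{FPCA}<1,\qquad \frac{2H}n=\frac2T,\qquad w=\frac{A(2-A)}T\le A .$$
Thus A2 holds for small $A$, and
$$\frac{\mathrm{FPCA}}{2H/n}<\frac T2\le1-0.452A<1-0.45\,w .$$

(c) In $\mathbb R^{r+1}$, take the first $r-1$ standard basis vectors. In the remaining coordinate plane, take three vectors of squared norm $3$ whose lines are $60^\circ$ apart. Then $rH/n=1$ and $w=1/r$.

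Let $I-\nu\nu^T$ attain the optimum $z$. Since $\nu_j^2\le1-z$ for $j<r$, the planar part of $\nu$ has squared norm at least $1-(r-1)(1-z)$. One of the three lines is within $30^\circ$ of this part, so
$$z\le3\Bigl[1-\tfrac34\bigl(1-(r-1)(1-z)\bigr)\Bigr].$$
Rearranging gives $1-z\ge1/(9r-5)>w/9$. Shortening the three planar targets slightly makes A2 hold and, by continuity, preserves the strict inequality. ∎

The inequalities in (b) and (c) also survive a small perturbation of the targets in $\mathbb R^n$. The examples can therefore be made linearly independent with $d=n$, as in [1].

## VI. Conclusion

We showed that the value $rH/n$ of [1] is not a lower bound for general targets at any rank, but that it becomes one for $r\ge2$ after a relative correction of order $w$. At rank two we found the optimal price function, and the leading coefficient of the correction lies between $0.45$ and $0.5$.

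Our examples have unequal norms, and for $r\ge3$ they have $w$ close to $1/r$. This paper does not decide whether a correction is needed for equal norms, or for $r\ge3$ and $w\ll1/r$. We also made no attempt to optimize $C$, for which the proof gives about $10^7$. At practical ranks, the explicit coefficient $r-1$ in (1) is the useful one.

## Appendix A: Proof of Lemma 1

Fix $i$ with $p_i<1$, as otherwise there is nothing to prove. Let $\Pi$ project onto $\operatorname{range}(P)+\mathbb Ru_i$, and let $S^r$ be the unit sphere of this space. Each $\nu\in S^r$ gives a rank $r$ projection $\Pi-\nu\nu^T$, for which
$$p_j(\nu)=\|\Pi u_j\|^2\sin^2\theta_j(\nu).$$
Here $\theta_j(\nu)$ is the angle between $\nu$ and $\Pi u_j\neq0$. The projection $P$ corresponds to a point $\nu_0$ with $\theta_*:=\theta_i(\nu_0)\in(0,\pi/2)$, and $p_i=\sin^2\theta_*$.

For a function $F$ of the angle to a fixed point, the spherical Laplacian is $\Delta F=F''+(r-1)\cot\theta\,F'$. Hence
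$$\Delta\log\sin^2\theta=-2+2(r-2)\cot^2\theta\ \ge-2. \tag{3}$$
Define
$$J(\theta)=\frac{\int_0^\theta\sin^{r-1}s\,ds}{\sin^{r-1}\theta},\qquad\psi(\theta)=2\int_0^\theta J(s)\,ds .$$
The function $\psi(\theta_i)$ is smooth on the open hemisphere around $u_i$ and has Laplacian $2$. Therefore
$$h=\sum_{j\ne i}\omega_j\log p_j+(1-\omega_i)\psi(\theta_i)$$
is continuous with values in $[-\infty,\infty)$, and $\Delta h\ge0$ wherever $h$ is finite.

Let $\theta\in(\theta_*,\pi/2)$. The maximum principle on the cap $\{\theta_i\le\theta\}$ gives a boundary point $\nu$ with $h(\nu)\ge h(\nu_0)$. Since
$$\Phi=h+\omega_i\log\sin^2\theta_i-(1-\omega_i)\psi(\theta_i)$$
is maximal at $\nu_0$, we obtain
$$\omega_i\log\sin^2\theta-(1-\omega_i)\psi(\theta)\le\omega_i\log\sin^2\theta_*-(1-\omega_i)\psi(\theta_*).$$
Taking the right derivative at $\theta_*$ yields
$$\omega_i\cot\theta_*\le(1-\omega_i)J(\theta_*). \tag{4}$$

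For $r=2$ we have $J=(1-\cos\theta)/\sin\theta$, and (4) becomes $\cos\theta_*\le1-\omega_i$. This is the second claim.

For general $r$, the inequality $\cos\theta\int_0^\theta\sin^{r-1}s\,ds\le(\sin^r\theta)/r$ gives $J\le(\tan\theta)/r$. Then (4) implies $r\omega_i(1-p_i)\le(1-\omega_i)p_i$, which is the first claim. ∎

## Appendix B: Proof of Lemma 2

Assume $p_i<1$ and use the sphere of Appendix A. Put $\beta=\alpha-1$, so that $2\beta\le r-2$. By (3),
$$\Delta\sin^{-2\beta}\theta=2\beta\bigl[1-(r-2-2\beta)\cot^2\theta\bigr]\sin^{-2\beta}\theta\le2\beta\sin^{-2\beta}\theta .$$
Thus $v=\sum_{j\ne i}t_j^\alpha p_j^{-\beta}$ satisfies $\Delta v\le2\beta v$ wherever it is finite. It tends to $+\infty$ at the other points.

On the open hemisphere let $\chi=(\cos\theta_i)^{-2\beta/r}$. Then
$$\Delta\log\chi=\frac{2\beta}r\,(r+\tan^2\theta_i),$$
so $\Delta\chi\ge2\beta\chi$. It follows that
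$$\operatorname{div}\bigl(\chi^2\nabla(v/\chi)\bigr)=\chi\Delta v-v\Delta\chi\le0 .$$
By the minimum principle, for each $\theta\in(\theta_*,\pi/2)$ some point with $\theta_i=\theta$ has $v/\chi$ at most its value at $\nu_0$. Since $P$ minimizes $\Psi$, the function
$$t_i^\alpha\sin^{-2\beta}\theta+v(\nu_0)\Bigl(\frac{\cos\theta_*}{\cos\theta}\Bigr)^{2\beta/r}$$
has a nonnegative right derivative at $\theta_*$. This reads
$$(t_i/p_i)^\alpha(1-p_i)\le v(\nu_0)/r\le\Psi(P)/r .\qquad∎$$

## Appendix C: Proof of Lemma 3

We have $r<r/\tau\le n\le2r/\tau$, and we take $\mathbb R^n$ as the ambient space. Let $P$ minimize $\Psi$ with $\alpha=r/4$, and define
$$Q=I-P,\qquad m=\frac{\Psi(P)}r,\qquad\lambda_i=\frac{(t_i/p_i)^\alpha}{m},\qquad M=\sum_i\lambda_iu_iu_i^T .$$
By these definitions and Lemma 2,
$$\operatorname{Tr}(PM)=\sum_i\lambda_ip_i=r,\qquad\lambda_i(1-p_i)\le1. \tag{5}$$
The main task is to prove
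$$\sum_it_i\lambda_i\le r+14000\,\tau. \tag{6}$$
We will test optimality along directions that keep every $p_i$ fixed to first order. This imposes $n$ linear constraints, and the key is to bound the number of near dependencies among them.

**Step 1: Optimality conditions.** For $Z=QZP$,
$$e^{s(Z-Z^T)}Pe^{-s(Z-Z^T)}=P+s(Z+Z^T)+s^2(ZZ^T-Z^TZ)+O(s^3).$$
The first order condition gives $QMP=0$, so $M$ commutes with $P$. The second order condition is
$$\langle Z,MZ-ZM\rangle\le2\alpha\sum_i\lambda_i\frac{(u_i^TZu_i)^2}{p_i}. \tag{7}$$
Call the eigenvalues and eigenvectors of $M$ in $\operatorname{range}(P)$ *inner*, and those in $\operatorname{range}(Q)$ *outer*.

Fix a unit vector $y\in\operatorname{range}(Q)$. Sum (7) over $Z=yf^T$, where $f$ runs through an orthonormal basis of $\operatorname{range}(P)$. This gives $r\,y^TMy-r\le\frac r2\,y^TMy$. Hence every outer eigenvalue is at most $2$.

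Let $j$ minimize $p_j/t_j$. It also maximizes $\lambda_jp_j/t_j$, so (5) and $\sum_it_i=r$ give $p_j/t_j\ge1/\lambda_j\ge1-p_j$. Thus $p_j/t_j\ge1/2$, and
$$p_i\ge\tau/4\quad\text{for all }i. \tag{8}$$

**Step 2: Reduction to eigenvalues.** Let $k=\lfloor r/128\rfloor$ and let $\mu$ be the $k$-th smallest inner eigenvalue. The inner eigenvalues are nonnegative and sum to $r$, so $\mu\le2$. Put $D=M-\mu I$ and
$$a_\pm=\operatorname{Tr}(PD_\pm),\qquad b_\pm=\tau\operatorname{Tr}(QD_\pm),\qquad B=a_-+b_+,\qquad G=a_++b_- .$$

By polar decomposition, there is an orthonormal basis $o_1,\dots,o_n$ with $\sqrt{\lambda_i}\,u_i=M^{1/2}o_i$. In particular $\lambda_i-\mu=o_i^TDo_i$. Since $t_i\in[\tau/2,\tau]$,
$$\sum_it_i(\lambda_i-\mu)\le\tau a_++b_+-\tfrac12b_- .$$
Also $r\mu-r=a_--a_+$. Adding these and using $\tau\le3/4$, we get
$$\sum_it_i\lambda_i-r\le B-G/4. \tag{9}$$

**Step 3: The constraints.** Let $P'$ project onto the span of the inner eigenvectors with eigenvalue at most $4$. Since $\mu\le2$,
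$$\operatorname{Tr}\bigl((P-P')M\bigr)\le2a_+. \tag{10}$$
On the space $\mathcal Z=\{Z:Z=QZP'\}$, define two seminorms and an operator:
$$\|Z\|_\pm^2=\langle Z,\ D_\pm Z+ZD_\mp\rangle,\qquad\mathcal AZ=|D|Z+Z|D| .$$
Then $\langle Z,\mathcal AZ\rangle=\|Z\|_+^2+\|Z\|_-^2$ and $0\preceq\mathcal A\preceq6I$. The left side of (7) equals $\|Z\|_+^2-\|Z\|_-^2$.

Let $g_i\in\operatorname{range}(P')$ be a unit vector parallel to $P'u_i$, chosen arbitrarily if $P'u_i=0$. Put $N_i=\sqrt{\lambda_i}\,Qu_ig_i^T$, and let $\mathcal N$ be the projection of $\mathcal Z$ onto the span of the $N_i$. If $\mathcal NZ=0$, the right side of (7) vanishes. Hence
$$\mathcal NZ=0\quad\Longrightarrow\quad\|Z\|_+\le\|Z\|_- . \tag{11}$$
We claim that
$$\mathcal E:=\tau\operatorname{Tr}(\mathcal N\mathcal A)\le288(B+G)+12\tau r. \tag{12}$$

Let $R$ project onto the span of $\operatorname{range}(P)$ and the outer eigenvectors with eigenvalue below $1/2$. If $\mu\ge3/4$, there are at most $4b_-/\tau$ such outer eigenvalues. If $\mu<3/4$, then $a_+\ge r/4$, and so $n\le8a_+/\tau$. In either case,
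$$\tau\operatorname{rank}R\le\tau r+8G. \tag{13}$$

Let $\Sigma=(g_i^Tg_j)_{ij}$ and $\tilde R=(o_i^TRo_j)_{ij}$. The Gram matrix of the $N_i$ is $\Gamma=(o_i^TQMo_j)_{ij}\circ\Sigma$. Since $QM\succeq\frac12(I-R)$, the Schur product theorem gives
$$\Gamma\succeq\tfrac12\bigl(I-\tilde R\circ\Sigma\bigr).$$
The matrix $\tilde R\circ\Sigma$ is positive semidefinite with trace $\operatorname{rank}R$. Therefore $\Gamma$ has at most $2\operatorname{rank}R$ eigenvalues below $1/4$.

The operator $\mathcal F=\sum_iN_i\langle N_i,\cdot\rangle$ has the same nonzero eigenvalues as $\Gamma$ and the same range as $\mathcal N$. Consequently
$$\mathcal N\preceq4\mathcal F+\mathcal N_0, \tag{14}$$
where $\mathcal N_0$ is a projection of rank at most $2\operatorname{rank}R$.

Next,
$$\operatorname{Tr}(\mathcal F\mathcal A)=\operatorname{Tr}(QM|D|)+\sum_i\lambda_i(1-p_i)\,g_i^T|D|g_i .$$
The first term is at most $2(b_++b_-)/\tau$. For the second, split $p_i=\|P'u_i\|^2+\|(P-P')u_i\|^2$ to get
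$$p_i\,g_i^T|D|g_i\le u_i^TP'|D|u_i+4\|(P-P')u_i\|^2 .$$
By (8) and (10), the second term is therefore at most
$$\frac4\tau\Bigl[\operatorname{Tr}(P'M|D|)+4\operatorname{Tr}\bigl((P-P')M\bigr)\Bigr]\le\frac{48}\tau(a_++a_-).$$
Thus $\tau\operatorname{Tr}(\mathcal F\mathcal A)\le48(B+G)$. Combining this with (13), (14) and $\mathcal A\preceq6I$ gives
$$\mathcal E\le192(B+G)+12(\tau r+8G),$$
which implies (12).

**Step 4: Test directions.** For any $Z\in\mathcal Z$, put $Y=\mathcal NZ$ and apply (11) to $Z-Y$:
$$\|Z\|_+^2\le2\|Z-Y\|_-^2+2\|Y\|_+^2\le4\|Z\|_-^2+4\langle Y,\mathcal AY\rangle .$$
Summing over any orthonormal family in $\mathcal Z$ gives
$$\tau\sum\|Z\|_+^2\le4\tau\sum\|Z\|_-^2+4\mathcal E .$$

We use two families of matrices $yf^T$. In both, $f$ runs through the $k$ lowest inner eigenvectors.

- If $y$ runs through the outer eigenvectors with eigenvalue above $\mu$, every $\|Z\|_-$ vanishes. We obtain $kb_+\le4\mathcal E$.
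- If $y$ runs through all outer eigenvectors, we obtain $\tau(n-r)a_-\le4kb_-+4\mathcal E$.

We have $\tau(n-r)\ge r/4$ and $r/256\le k\le r/128$. Together with (12) and $r\ge r_0$, the two inequalities yield
$$B\le\frac G8+\frac{1040\,\mathcal E}r\le\frac G8+\frac{B+G}{10}+12480\,\tau .$$
Hence $B\le G/4+14000\,\tau$, and (6) follows from (9).

**Step 5: Individual targets.** We have $m=\frac1r\sum_it_i(m\lambda_i)^{1-1/\alpha}$. Jensen's inequality and (6) give
$$m^{1/\alpha}\le1+14000\,\tau/r .$$
Suppose that $p_i<t_i$. Then (5) gives $\lambda_i\le1/(1-\tau)\le e^{2\tau}$, and
$$\frac{t_i}{p_i}=(m\lambda_i)^{1/\alpha}\le\exp\Bigl(\frac{14008\,\tau}r\Bigr).$$
Therefore $p_i\ge(1-K\tau/r)t_i$ for all $i$. ∎

## Appendix D: Proof of Lemma 4

Put $s=t_1+t_2-1$, and choose $a\in[0,1]$ with
$$(1-a)(1-s)=1-t_1,\qquad a(1-s)=1-t_2 .$$
After a sign change, the angle between $u_1$ and $u_2$ is at most $\pi/2=\arccos\sqrt a+\arccos\sqrt{1-a}$. Hence a plane containing them has an orthonormal basis $e,y$ with $(e^Tu_1)^2\ge a$ and $(e^Tu_2)^2\ge1-a$.

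In $e^\perp$, assign the demand $s$ to $y$. For $j\ge3$, assign $t_j$ to the direction of the projection of $u_j$, or to any direction if that projection vanishes. By hypothesis, a projection $P_0$ of rank at most $r-1$ in $e^\perp$ meets these demands. Then $P=ee^T+P_0$ satisfies
$$1-p_1\le(1-a)(1-s)=1-t_1,\qquad1-p_2\le a(1-s)=1-t_2,$$
and $1-p_j\le1-t_j$ for $j\ge3$. ∎
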